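# A Cube-Root Law for the Cutoff Search in Two-Dimensional Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional multiple testing rejects a hypothesis when a primary and an auxiliary statistic both exceed cutoffs. The cutoffs maximize the number of discoveries subject to a bound on the estimated false discovery proportion (FDP). With $m$ hypotheses there are $m^2$ candidate pairs, and the estimate is expensive to evaluate. We ask how many evaluations an exact solution needs when the estimate is a black box. For dependent Gaussian fields with a regular population optimum, the answer is $m^{1/3}$ up to logarithmic factors. A best-first search attains this order and no exact algorithm improves on it, while the existing fast algorithm needs at least order $m$. Over arbitrary inputs, the answer lies between $m\log m$ and $m\log^2m$. The lower bound is built from the solutions of Pell's equation. For $d\ge3$ cutoffs, the worst case is $m^{d-1}$ up to logarithmic factors.

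## 1. Introduction

Spatial studies often pose one hypothesis per location, so their testing procedures must scale to very many hypotheses. The procedure of Benjamini and Hochberg (1995) scales well because its $m$ candidate rejection sets are nested. Once a second statistic receives its own cutoff, nesting is lost and there are up to $m^2$ candidates.

Several procedures accept this cost in exchange for power. Yi et al. (2021) and Roy, Chen and Zhang (2022) pair a confounder-adjusted statistic with an unadjusted one. Deng, He and Zhang (2022), hereafter DHZ, pair the observation at a site with the sum over its neighbors in their 2d-SMT procedure. One evaluation of their FDP estimate takes order $m$ operations, so the number of evaluations governs the search time. DHZ give an exact pruning algorithm and observe numerically that this number grows about linearly in $m$. We know of no proved subquadratic upper bound for the problem, and of no lower bound.

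We ask how many evaluations the choice of two cutoffs actually requires, and give three answers.

First, on regular spatial data the number is $m^{1/3}$ up to logarithms. Our algorithm attains this order and solves exactly the same optimization problem as DHZ. For their estimate, the search time falls from at least order $m^2$ to $m^{4/3+o(1)}$.

Second, $O(m\log^2m)$ evaluations suffice on every input, but $O(m)$ do not. Any algorithm that relies only on monotonicity, as that of DHZ does, is quadratic in the worst case.

Third, although the second cutoff costs only logarithmic factors in the worst case, each further cutoff costs essentially a factor $m$.

We use several known ideas. Branch and bound with monotone bounds is standard (Tuy, 2000). So is its analysis by covering near-optimal sets (Munos, 2011; Grill, Valko and Munos, 2018). The window in which we localize the optimum is that of Kim and Pollard (1990). Our worst-case algorithm adapts Monge matrix searching (Aggarwal et al., 1987) and tournament trees (Basch, Guibas and Hershberger, 1999), and we claim no novelty for that technique. The closest algorithmic work concerns planar discrepancy (Dobkin, Eppstein and Mitchell, 1996) and matrices with few Monge violations (Chen, 2026). Our main contributions are the cube-root law and the lower bounds.

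Section 2 formulates the problem, Section 3 gives the algorithms, and Section 4 states the results. Section 5 discusses what remains open. The theorems are proved in the Supplementary Material.

## 2. Method

### 2.1 Motivation

We observe $X(s)=\mu(s)+\epsilon(s)$ at $m$ sites, where $\epsilon$ is centered Gaussian. Each site $s$ has a neighborhood $\mathcal N(s)$ of other sites. Put
$$T_1(s)=\frac1{\tau(s)}\sum_{v\in\mathcal N(s)}X(v),\qquad T_2(s)=\frac{X(s)}{\sigma(s)},$$
where $\tau(s)$ and $\sigma(s)$ make both variances one. Let $\rho(s)$ be the correlation of the pair $T(s)=(T_1(s),T_2(s))$.

A cutoff $t=(t_1,t_2)$ makes $R(t)=\#\{s:T(s)\ge t\}$ rejections, where vector inequalities are coordinatewise. At level $q\in(0,1)$, DHZ estimate the number of false rejections by
$$F(t)=\widehat\pi_0\Big[q+\sum_s\int L\{t_1,t_2,x,\rho(s)\}\,d\widehat G(x)\Big].\tag{2.1}$$
Here $L(t_1,t_2,x,\rho)=P(V_1+x\ge t_1,V_2\ge t_2)$ for standard normal $V_1,V_2$ with correlation $\rho$. The factor $\widehat\pi_0$ is a bounded estimate of the null proportion, and $\widehat G$ estimates the distribution of the auxiliary means.

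Call $t$ *feasible* if $F(t)\le qR(t)$. The task is to find a cutoff attaining
$$R^\star=\max\{R(t):F(t)\le qR(t)\},\qquad\max\emptyset=0.\tag{2.2}$$
Counts $R(t)$ are cheap. After $O(m\log m)$ preprocessing, a range tree returns one in $O(\log^2m)$ time. We therefore charge only for values of $F$.

### 2.2 Exact algorithms

Call $F$ *admissible* if $F(t)=\nu\{x:x\ge t\}$ for a finite measure $\nu$ on $(-\infty,\infty]^2$. Every nonnegative combination of rejection probabilities is admissible, and a constant offset is an atom at $(\infty,\infty)$. This covers (2.1) and resampling estimates.

**Definition 1.** An *exact algorithm* is given $q$ and the statistics, and may evaluate $F$ at adaptively chosen points. For all values of the statistics and every admissible $F$, it must solve (2.2), or report correctly that $R^\star=0$. If randomized, it must do so with probability at least $2/3$. Its *cost* on an input is its number of evaluations, averaged over its own randomization.

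Our algorithms are deterministic. Allowing randomization only strengthens the lower bounds.

### 2.3 The rank grid

Let cell $(i,j)$ denote the cutoff formed by the $i$th largest $T_2$ and the $j$th largest $T_1$. Raising a cutoff to the next observed values preserves $R$ and cannot increase $F$, so it suffices to search these cells.

Ties may be broken arbitrarily, with $R(i,j)$ counted by ranks. Indeed, $F$ is constant on a block of tied cells, and the rank count is largest, and correct, at its last cell.

Both $R$ and $F$ are nondecreasing in $i$ and $j$. A step in either index changes $R$ by at most one. Admissibility also gives
$$F(i',j')-F(i',j)-F(i,j')+F(i,j)\ge0,\qquad i<i',\ j<j'.\tag{2.3}$$

## 3. Implementation Details

The first algorithm works on dyadic squares of cells, truncated to the grid. A square has a first cell $a$, with the smallest indices, and a last cell $b$, with the largest.

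> **Algorithm 1 (best-first search).** Start with a queue holding one square that covers the grid. Repeat:
>
> 1. If the queue is empty, report $R^\star=0$. Otherwise remove a square with the largest $R(b)$ and evaluate $F(a)$.
> 2. If $F(a)>qR(b)$, discard the square.
> 3. Otherwise, return it if its side is one, and insert its nonempty quarters if not.

By monotonicity, a discarded square contains no feasible cell. The returned cell is feasible, and no cell left in the queue has a larger count. Hence the algorithm is exact. Moreover, every square it removes has $R(b)\ge R^\star$.

The second algorithm also uses (2.3). Put $D=qR-F$, and for an interval $J$ of columns let $M_J(i)=\max_{j\in J}D(i,j)$.

Cut the rows into *runs* for $J$. A run starts at row 1, and at each row whose site has its auxiliary rank in $J\setminus\{\min J\}$. There are at most $|J|$ runs. Within a run and within $J$, the mixed differences of $R$ vanish. By (2.3), $D(i,j')-D(i,j)$ is then nonincreasing in $i$ for $j<j'$ in $J$. So if $J'$ and $J''$ are the left and right halves of $J$, then
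$$M_{J''}(i)-M_{J'}(i)=\max_{j'\in J''}\min_{j\in J'}\{D(i,j')-D(i,j)\}\tag{3.1}$$
is nonincreasing on each run.

> **Algorithm 2 (tournament search).** Halve the columns recursively to form a binary tree.
>
> 1. Work upward from the leaves. For each internal node $J$ and each of its runs, find by bisection where (3.1) turns negative, and store this row.
> 2. For each row $i$, descend from the root, moving right whenever $M_{J''}(i)\ge0$ and left otherwise. Keep the cell reached if it is feasible.
> 3. Return a kept cell with the largest $R$, or report $R^\star=0$ if there is none.

Once $J$ has been processed, the stored rows identify a maximizing column in $J$ for any row. Thus $M_J(i)$ costs one evaluation and $O(\log^2m)$ other operations. Step 2 finds the last feasible cell of every row that has one, so this algorithm is also exact.

## 4. Asymptotic Results

The constants $\kappa$ and $B$ and the level $q$ are fixed as $m\to\infty$.

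**Assumption 1 (Neighborhoods).** Every neighborhood has between $2$ and $\kappa$ sites, and every site lies in at most $\kappa$ neighborhoods.

**Assumption 2 (Signal and Noise).** We have $\max_s|\mu(s)|\le B$, and the covariance matrix of $\epsilon$ has its eigenvalues in $[1/B,B]$.

The eigenvalue condition holds for uniformly summable covariances with a nugget effect. Stationarity is not needed.

**Assumption 3 (Smooth Limits).** There are continuous functions $A,K$ on $[-\infty,\infty]^2$ such that $ER/m\to K$ uniformly and $F/m\to A$ uniformly in probability. The function $F$ is admissible, and the derivatives of $F/m$ up to order three are bounded by $B$.

For (2.1), such a derivative bound is automatic, because Assumptions 1 and 2 keep $|\rho(s)|$ away from one. The convergence holds if $\widehat\pi_0$, $\widehat G$ and the empirical distribution of $(ET(s),\rho(s))$ have deterministic limits. No rate is required, and $F$ may depend on the data in any way.

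**Assumption 4 (Regular Optimum).** The function $K$ has a unique maximizer $t^\circ$ on $\{A\le qK\}$, and $t^\circ\in\mathbb R^2$. At $t^\circ$, we have $\nabla A=\theta\nabla K$ with $\theta>q$, and $K$ has a negative second derivative along the level curve of $A$.

These are the usual Lagrange and second-order conditions. Section S.4 verifies them for clustered signals.

**Theorem 1.** *Under Assumptions 1–4, there is $c>0$ such that, with probability tending to one:*

*(i) Algorithm 1 makes at most $m^{1/3}\log^4m$ evaluations;*

*(ii) every exact algorithm has cost at least $c(m/\log m)^{1/3}$ on the observed input;*

*(iii) the algorithm of DHZ makes at least $cm$ evaluations.*

The exponent arises as follows. Along the boundary of the feasible set, a stretch of about $m^{2/3}$ rows comes within $m^{1/3}$ discoveries of the optimum. An exact algorithm cannot skip much more than $m^{1/3}$ consecutive rows there, which gives (ii). The harder part is (i), where we must show that refining the search down to single cells costs little more. The boundary depends on the same dependent data as the counts, so we bound their near-ties uniformly over a family of curves.

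We now drop all distributional assumptions. Definition 1 extends directly to $d$ statistics and $d$ cutoffs. Let $W_d(m)$ be the smallest worst-case cost of an exact algorithm.

**Theorem 2.** *Let $n_0=\lceil\log_2m\rceil$. There are $c,c_d>0$ such that, for all large $m$:*

*(i) $cm\log m\le W_2(m)\le2m(n_0+1)^2$, and Algorithm 2 achieves the upper bound;*

*(ii) $c_dm^{d-1}\le W_d(m)\le2m^{d-1}(n_0+1)^2$ for each fixed $d\ge3$;*

*(iii) for $d=2$, an algorithm that is correct for every coordinatewise nonincreasing $F$ has cost at least $m^2/6$ on some admissible input.*

Part (iii) applies to Algorithm 1 and to the algorithm of DHZ. Alternating the evaluations of Algorithms 1 and 2 until one stops gives both upper bounds, at the loss of a factor two.

**Remark 1.** For *verifying* an optimum, $m\log m$ is the exact worst-case order. Each of the at most $mn_0$ rows stored by Algorithm 2 can be checked with four evaluations. Our hard input has order $m\log m$ entries that any verification must read.

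**Remark 2.** The minimum of an $n\times n$ Monge matrix can be found from $O(n)$ entries (Aggarwal et al., 1987). The proof of Theorem 2(i) shows that $O(n)$ violations of the adjacent Monge inequalities, even at known positions, can force $\Omega(n\log n)$ entries.

## 5. Discussion

On regular data, exact two-cutoff testing needs far fewer FDP evaluations than there are hypotheses. Since the optimization problem is unchanged, so are the statistical guarantees.

The lower bounds concern algorithms that work for every admissible $F$. An algorithm given the formula (2.1) could replace some evaluations by interpolation. The results are asymptotic, and we report no numerical experiments. Two questions remain open: the logarithmic gaps in both theorems, and the typical cost for sparse signals, where Assumption 4 fails.

# Supplementary Material

## S.1 Proof of Theorem 1

Put $\ell=\lceil\log m\rceil$, $w=(\ell/m)^{1/3}$ and $U=t^\circ+[-1,1]^2$. Write
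$$r=R/m,\qquad k=ER/m,\qquad f=F/(qm),\qquad r^\star=R^\star/m.$$
Positive constants $c,C$ are deterministic, do not depend on $m$, and may change between lines. We use three lemmas, proved in Section S.2. The first is the standard block sensitivity argument (Nisan, 1991).

**Lemma S.1.** *Fix the statistics. Suppose that $F_1,\dots,F_n$ differ from $F$ on pairwise disjoint sets, and that each has a larger $R^\star$ than $F$. An algorithm that is correct with probability at least $2/3$ on each of these $n+1$ inputs has cost at least $n/3$ on $F$.*

**Lemma S.2.** *With probability tending to one, $\sup|r-k|\le Cw^{3/2}$, and for all $t,t'$,*
$$|(r-k)(t)-(r-k)(t')|\le C\{(|t-t'|w^3)^{1/2}+w^3\}.\tag{S.1}$$
*Moreover, every interval of any length $\delta$ contains at most $C(m\delta+\ell)$ values of each statistic.*

**Lemma S.3.** *Fix $C_0$. Consider a step $0<\eta\le w$, a center $y_1$, a level $r_1$ and a quadratic polynomial $p$. Require $\eta,y_1,r_1$ and the coefficients of $p$ to lie in $m^{-1}\mathbb Z\cap[-C_0,C_0]$. Call $y\in\eta\mathbb Z$ a hit if*
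$$|y-y_1|\le C_0w,\qquad(p(y),y)\in U,\qquad|r(p(y),y)-r_1|\le C_0\eta.$$
*With probability tending to one, every such choice has at most $C\ell\sqrt{mw}$ hits.*

*Proof of Theorem 1.* All statements below hold with probability tending to one. Define the near-optimal sets
$$\mathcal E_\eta=\{t:r(t)\ge r^\star-\eta,\ f(t)\le r(t)+\eta\}.$$

**Step 1: local geometry.** The pairs $T(s)$ have bounded means and uniformly nondegenerate covariances. So $k$ has bounded derivatives up to order three, and its first partial derivatives are at most $-c$ on $U$. Uniform convergence with bounded third derivatives implies that $k\to K$ and $f\to A/q$ in $C^2(U)$. Since $\theta>q$, there is a fixed box $U_0\subset U$ around $t^\circ$ on which all first partial derivatives of $k$, $f$ and $f-k$ lie in $[-C,-c]$.

By (S.1), there is then a constant $C_1$ with the following *shift property* for $\eta\ge w^3$ and moves within $U_0$. Increasing $t_1$ by $C_1\eta$ lowers both $r$ and $f-r$ by more than $\eta$. Indeed, the smooth parts fall by at least $cC_1\eta$, while the error is at most $C(\sqrt{C_1}+1)\eta$. Also, any move of length $O(\eta)$ changes $r$ and $f$ by $O(\eta)$.

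The constraint is active at $t^\circ$, and $A<qK$ just above $t^\circ$. Hence $r^\star\ge K(t^\circ)-o_P(1)$. By compactness and uniqueness, any fixed neighborhood of $t^\circ$ contains $\mathcal E_{\eta_0}$ for a small fixed $\eta_0$. In particular, $r^\star\to K(t^\circ)$ in probability.

By the implicit function theorem, on a short fixed interval $I$ around $t_2^\circ$ the equation $f=r^\star$ defines a curve $\Gamma(y)=(g(y),y)$ inside $U_0$. The function $g$ has bounded derivatives up to order three, and $\Gamma$ converges in $C^2$ to the level curve of $A$. Put $\psi=k\circ\Gamma$. By Assumption 4, we may take $I$ so short that $-C\le\psi''\le-c$ on $I$. Also, $\psi'(y_0)=0$ at a point $y_0\to t_2^\circ$.

Fix $\eta_0$ so small that the points of $\mathcal E_{\eta_0}$ have $t_2\in I$ and all the shifts below stay in $U_0$.

**Step 2: localization.** Let $t\in\mathcal E_\eta$ with $w^3\le\eta\le\eta_0$.

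Increasing $t_1$ by $C_1\eta$ gives a feasible point, whose value of $r$ is at most $r^\star$. Hence $r(t)$ and $f(t)$ are at most $r^\star+C\eta$. Decreasing $t_1$ by $C_1\eta$ gives a point with $r>r^\star$. That point is infeasible, so $f>r^\star$ there, and $f(t)\ge r^\star-C\eta$. Therefore
$$|r(t)-r^\star|\le C\eta,\qquad|t-\Gamma(t_2)|\le C\eta.\tag{S.2}$$

Every point of $\Gamma$ has $r\le r^\star$, since otherwise it would be feasible and beat the optimum. Thus $r(\Gamma(y_0))-r(\Gamma(t_2))\le C\eta$. By (S.1),
$$c|t_2-y_0|^2\le\psi(y_0)-\psi(t_2)\le C\eta+C(|t_2-y_0|w^3)^{1/2}.$$
It follows that
$$|t_2-y_0|\le C(\sqrt\eta+w).\tag{S.3}$$

**Step 3: covering.** Let $\eta\in m^{-1}\mathbb Z\cap[w^3,\eta_0]$. We claim that $\mathcal E_\eta$ is covered by $C\ell\sqrt{mw}$ balls of radius $C\eta$.

If $\eta\ge w^2$, then (S.2) and (S.3) show that $C\eta^{-1/2}\le C/w$ balls suffice, which is fewer.

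Suppose that $\eta<w^2$. Take the quadratic Taylor polynomial of $g$ at $y_0$ and round its coefficients to $m^{-1}\mathbb Z$. The result $p$ is within $Cw^3\le C\eta$ of $g$ on $|y-y_0|\le Cw$. For $t\in\mathcal E_\eta$, let $y\in\eta\mathbb Z$ be nearest to $t_2$. By (S.2) and (S.3),
$$|t-(p(y),y)|\le C\eta,\qquad|r(p(y),y)-r^\star|\le C\eta.$$
So $y$ is a hit for $r_1=r^\star$, a rounding $y_1$ of $y_0$, and a large fixed $C_0$. Lemma S.3 proves the claim.

**Step 4: part (i).** Suppose that Algorithm 1 splits a square of side $h$. Then $R(b)\ge R^\star$, $F(a)\le qR(b)$ and $R(b)\le R(a)+2h$. Hence its first cell lies in $\mathcal E_\eta$ for $\eta=(2h+\ell)/m$.

Only $O(1)$ squares have $\eta>\eta_0$. For the other sizes, Lemma S.2 shows that a ball of radius $C\eta$ meets at most $C(h+\ell)$ consecutive rows and columns. It therefore contains at most $C(1+\ell/h)^2$ first cells of squares of side $h$. Each split causes at most four evaluations, so the total is at most
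$$C\ell\sqrt{mw}\sum_{h=1,2,4,\dots;\ h\le m}(1+\ell/h)^2\le C\ell^3\sqrt{mw}=Cm^{1/3}\ell^{19/6}.$$

**Step 5: part (ii).** Apply Step 2 with $\eta=w^3$ to an optimal cutoff $\hat t$. This gives $|\hat t_2-y_0|\le Cw$ and $r(\Gamma(\hat t_2))\ge r^\star-Cw^3$. Within distance $Cw$ of $y_0$, both $\psi$ and $(r-k)\circ\Gamma$ vary by at most $Cw^2$. Hence $r(\Gamma(y))\ge r^\star-Cw^2$ whenever $|y-y_0|\le w$.

For each such $y$, the shift property gives a point $t^y$ with second coordinate $y$ and
$$r(t^y)>r^\star,\qquad f(t^y)\le r^\star+Cw^2.$$
If $\delta$ is a large enough constant multiple of $w^2$, then $f(t^y+(0,\delta))\le r^\star$.

Move the mass of $\nu$ in $\{y\le x_2<y+\delta\}$ vertically to the line $x_2=y-\delta$. The resulting admissible $F_y$ equals $F$ unless $|t_2-y|<\delta$. It satisfies
$$F_y(t^y)=F(t^y+(0,\delta))\le qR^\star<qR(t^y),$$
so its optimum exceeds $R^\star$. We can choose $\lfloor w/\delta\rfloor\ge c/w$ values of $y$ with disjoint bands. Lemma S.1 gives (ii).

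**Step 6: part (iii).** In row $i$, the candidates of DHZ have consecutive counts ending at $i$. Their algorithm omits only the rows before the one-dimensional solution. In every other row, it evaluates the first candidate whose count reaches the best found so far. So each row $i>R^\star$ costs an evaluation. Since $K(t^\circ)<1$, there are at least $cm$ such rows. ∎

## S.2 Proofs of Lemmas S.1–S.3

*Proof of Lemma S.1.* Run the algorithm on $F$ and $F_a$ with the same random choices. With probability at least $1/3$, both outputs are correct and hence different. In that event, the run on $F$ evaluates a point where $F\ne F_a$. Sum over $a$. ∎

*Proof of Lemma S.2.* We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If jointly Gaussian vectors $Y_s$ have joint covariance at most $\Lambda\operatorname{diag}(\operatorname{Cov}Y_s)$, then
$$E\prod_s\varphi_s(Y_s)\le\prod_s\{E\varphi_s(Y_s)^\Lambda\}^{1/\Lambda}$$
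for nonnegative measurable $\varphi_s$.

By Assumptions 1 and 2, the joint covariance of the $T(s)$ is at most $CI$, and each diagonal block is at least $cI$. So the hypothesis holds with a constant $\Lambda$. If $N$ counts the $T(s)$ in a fixed rectangle, then for all real $u$,
$$Ee^{uN/\Lambda}\le\exp\{(e^u-1)EN/\Lambda\}.$$
Chernoff's bound gives $|N-EN|\le C(\sqrt{\ell EN}+\ell)$ outside an event of probability $m^{-9}$.

Take a union bound over the $O(m^8)$ rectangles with endpoints in $(m^{-1}\mathbb Z\cap[-m,m])\cup\{\pm\infty\}$. Every rectangle lies between two of these, allowing the empty one, whose expected counts differ by $O(1)$. So the bound holds for all rectangles at once.

A horizontal or vertical strip of width $\delta$ has expected count at most $m\delta$. The difference $R(t)-R(t')$ is a signed sum of counts in two rectangles, each inside a strip of width $|t-t'|$. All three claims follow. ∎

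*Proof of Lemma S.3.* We first isolate an independent uniform sample inside $R$.

Write $X=Y+B^{-1/2}Z$, where $Z$ is standard white noise independent of the Gaussian vector $Y$. With probability tending to one, $\|Y\|^2\le Cm$.

Join two sites if one lies in the neighborhood of the other. This graph has degree at most $2\kappa$, so it contains $cm$ disjoint balls of radius two. On at least half of them, $|Y|\le C$ throughout.

Condition on $Y$, which makes the observations independent. At the center $s$ of such a ball, the density of $T_2(s)$ is at least $c$ on $J=[t_2^\circ-2,t_2^\circ+2]$. We may therefore generate $T_2(s)$ by tossing a coin with a fixed positive probability of heads, and drawing uniformly from $J$ on heads.

Call $s$ *free* if its coin shows heads and $X(v)\ge M$ at all other sites $v$ of its ball. Choose the constant $M$ so large that, for a free $s$, we have $T_1\ge t_1^\circ+1$ at $s$ and at every $v$ with $s\in\mathcal N(v)$. This is possible because each such $\mathcal N(v)$ lies in the ball and contains a site other than $s$.

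These centers are free independently, each with probability at least $c$. So their number $n$ is at least $cm$ with probability tending to one. Now condition also on the coins and on the observations at all sites that are not free. For $t\in U$,
$$R(t)=R_0(t)+N(t_2),$$
where $R_0$ is a fixed function and $N(y)$ counts the values at least $y$ among $n$ independent uniform variables on $J$.

With probability tending to one, $N(t_2^\circ+1)\ge n/5$. It therefore suffices to count hits with $N(y)\ge n/5$.

Fix $(\eta,y_1,r_1,p)$ and reveal $N(y)$ for increasing $y\in\eta\mathbb Z$. Given the past at a hit $y$, and for $0<j\eta\le2C_0w$, the decrement $N(y)-N(y+j\eta)$ is binomial with variance at least $cmj\eta$. Its point probabilities are thus at most $C(mj\eta)^{-1/2}$. A hit at $y+j\eta$ confines it to $Cm\eta$ values. So the expected number of later hits is at most
$$\sum_{1\le j\le2C_0w/\eta}C\sqrt{m\eta/j}\le b,\qquad b=\lceil C\sqrt{mw}\rceil.$$

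By Markov's inequality, $2b$ further hits occur with conditional probability at most $1/2$. Restarting after every $2b$ hits shows that more than $2ba$ hits occur with probability at most $2^{-a}$. Take $a=11\ell$ and a union bound over the $O(m^6)$ choices. ∎

## S.3 Proof of Theorem 2

For an array $H$ on $\{1,\dots,n\}^d$, set $H=0$ wherever an index is zero. Let $\Delta H$ be the result of taking one backward difference in each coordinate, so that $H(a)=\sum_{b\le a}\Delta H(b)$. Write $\mathbf 1_z$ for the indicator of cell $z$.

**Lemma S.4.** *Let $H\ge0$ vanish on a set $Z$ of cells. Let $P$ be a set of at most $m$ cells containing $(1,\dots,1)$. Suppose that, for some $\delta>0$ and all $z\in Z$, both $\Delta H$ and $\Delta(H-2\delta\mathbf 1_z)$ are nonnegative outside $P$. Then $W_d(m)\ge|Z|/3$.*

*Proof.* Identify cell $a$ with the point $-a\in\mathbb R^d$. Place one vector of statistics at each cell of $P$, and the rest at cell $(1,\dots,1)$. On the grid, define
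$$F=q\{R+\varepsilon(H+\delta)\},\qquad F_z=F-2q\varepsilon\delta\mathbf 1_z.$$
Since $\Delta R\ge1$ on $P$, the arrays $\Delta F$ and $\Delta F_z$ are nonnegative for small $\varepsilon>0$. Using them as point masses extends $F$ and $F_z$ to admissible functions. Each evaluation reveals at most one grid entry.

Under $F$ we have $R^\star=0$, whereas $z$ is feasible under $F_z$ and $R(z)\ge1$. Lemma S.1 applies. If desired, ties can be removed by moving the statistics slightly downward. ∎

**Lemma S.5.** *For large $N$, there are $n=O(N^2)$ and sets $P,Z\subset\{1,\dots,n\}^2$ with $|P|=O(N^2)$ and $|Z|\ge cN^2\log N$, such that the following holds. If $z,\tilde z\in Z$ and $z<\tilde z$ in both coordinates, then the block $(z,\tilde z]=\{a:z<a\le\tilde z\}$ meets $P$.*

*Proof.* Let $\mathcal O=\mathbb Z[\sqrt2]$, and let $x'$ be the conjugate of $x$. For nonzero $x\in\mathcal O$, the norm $xx'$ is a nonzero integer. Let $\mathcal U=\{(1+\sqrt2)^{2a+1}:a\in\mathbb Z\}$. Each $u\in\mathcal U$ is positive and solves Pell's equation $uu'=-1$. Define
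$$Z_0=\{(y'+u,\ y):y\in\mathcal O,\ |y|\le N,\ |y'|\le N,\ u\in\mathcal U\cap[1,N]\}.$$
The pairs $(y,y')$ form a lattice, so $|Z_0|\ge cN^2\log N$. Both coordinates of each point lie in $\mathcal A=\{x\in\mathcal O:|x|,|x'|\le2N\}$, which has $O(N^2)$ elements.

We claim that if two points of $Z_0$ differ by $(X,Y)$ with $X,Y>0$, then $XY>1/3$. With $u,v$ their units, we have
$$X-Y'=u-v,\qquad Y-X'=1/u-1/v.$$
These relations are preserved by $(X,Y,u,v)\mapsto(Y,X,1/u,1/v)$. We use nothing else about $u,v\in\mathcal U$, so we may assume $u\ge v$. Suppose that $XY\le1/3$.

- The norm $XX'=XY+X(1/v-1/u)$ is positive, hence at least $1$. This gives $v\le3X/2$.
- The norm $YY'=XY-Y(u-v)$ is less than $1$, hence at most $-1$. This gives $Y>1/u$.

The element $X+v$ has conjugate $Y-1/u$. Its norm therefore lies strictly between $0$ and $5XY/2\le5/6$, which is impossible. This proves the claim.

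Next, consider the van der Corput set of $2^a$ points $(0.b_1\cdots b_a,\ 0.b_a\cdots b_1)$, written in binary. It meets every half-open dyadic box of area $2^{-a}$ in the unit square. Every open axis-parallel rectangle in that square with area at least $16\cdot2^{-a}$ contains such a box. After scaling, we get $O(N^2)$ points that meet every such rectangle of area above $1/3$ in $[-2N,2N]^2$.

List $\mathcal A$ as $x_1<\dots<x_n$, and let $Z$ be the set of index pairs of $Z_0$. Put $(i,j)$ in $P$ if $(x_{i-1},x_i]\times(x_{j-1},x_j]$ contains a scaled van der Corput point. The claim gives the required property. ∎

*Proof of Theorem 2.*

**Upper bounds.** The tree in Algorithm 2 has at most $n_0$ internal levels, each with at most $m$ runs. A bisection uses at most $n_0+1$ comparisons of two evaluations each. Step 2 uses at most $n_0+1$ evaluations per row. The total is at most $m(2n_0+1)(n_0+1)$.

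For $d\ge3$, fix the last $d-2$ cutoffs in each of the $m^{d-2}$ possible ways. Then run Algorithm 2 on the surviving sites.

**Lower bound in (i).** Take $N$ to be a small multiple of $\sqrt m$ in Lemma S.5. Add the first row and column to $P$, keeping $|P|\le m$. Write $a\prec b$ if $a<b$ in both coordinates and $(a,b]$ misses $P$. Define
$$H(a)=\sum_{z\in Z}\big[\mathbf 1\{z\prec a\}+\mathbf 1\{a\prec z\}\big].$$
By Lemma S.5, $H=0$ on $Z$.

Let $a=(i,j)\notin P$, and put $a^-=(i-1,j-1)$, $b=(i-1,j)$ and $\tilde b=(i,j-1)$. For $\chi=\mathbf 1\{z\prec\cdot\}$, we check that
$$\Delta\chi(a)=\chi(a)+\chi(a^-)-\chi(b)-\chi(\tilde b)\ge0.$$

- If $z\prec b$ and $z\prec\tilde b$, then $z\prec a^-$. Also $(z,a]=(z,b]\cup(z,\tilde b]\cup\{a\}$, so $z\prec a$.
- Suppose only one of them holds, say $z\prec b$. If $j>z_2+1$, then $z\prec a^-$. If $j=z_2+1$, then $(z,a]=(z,b]\cup\{a\}$, so $z\prec a$.

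Reversing both coordinate orders gives the same inequality for $\mathbf 1\{\cdot\prec z\}$. Thus $\Delta H\ge0$ outside $P$.

Subtracting $\mathbf 1_z$ from $H$ lowers $\Delta H$ only at $z$ and $z+(1,1)$, by one at each. If $z\notin P$, the term $\mathbf 1\{\cdot\prec z\}$ contributes one to $\Delta H(z)$. If $z+(1,1)$ is a cell outside $P$, the term $\mathbf 1\{z\prec\cdot\}$ contributes one there. So Lemma S.4 applies with $\delta=1/2$, and $W_2(m)\ge cm\log m$.

**Lower bound in (ii).** Let $n=\lfloor m/d\rfloor$ and $\varphi(x)=e^x-1-x$, and put $H(a)=\varphi(a_1+\dots+a_d-n)$. This array is nonnegative and has $\binom{n-1}{d-1}$ zeros.

Let $P$ consist of the cells with at most one coordinate above $1$. At a cell with $j\ge2$ coordinates above $1$, $\Delta H$ is a $j$th backward difference of $\varphi$, which is strictly positive. Lemma S.4 applies for small $\delta$.

**Part (iii).** Place the statistics at the cells $(i,m+1-i)$, so that $R(i,j)=(i+j-m)_+$. The function $F=q(R+1/2)$ is admissible and has $R^\star=0$. Lowering any one entry with $i+j>m$ by $q/2$ preserves monotonicity and makes that cell feasible. There are $m(m+1)/2$ such entries, and Lemma S.1 completes the proof. ∎

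## S.4 An Example

Take unit white noise, neighborhoods of size $\kappa$, and $\mu(s)\in\{0,\gamma\}$ with $\gamma>0$. Let the signal proportion tend to $\pi_1\in(0,1)$, and let all but $o(m)$ sites share their mean with all their neighbors. Suppose that $\widehat G$ is consistent and that $\widehat\pi_0\to\bar\pi>q$.

We show that Assumption 4 holds whenever the limiting one-dimensional cutoff exceeds $\gamma/2$. This is the case, for example, when $q=\pi_1=0.1$, $\gamma=2$ and $\bar\pi\ge0.9$.

Let $\bar\Phi$ be the standard normal tail, and put
$$u=\bar\Phi(t_1-\gamma\sqrt\kappa),\quad x=(1-\pi_1)\bar\Phi(t_1)+\pi_1u,\quad y=\bar\Phi(t_2),\quad\beta=\bar\Phi(t_2-\gamma).$$
Then $A=\bar\pi xy$ and $K=xy+\pi_1u(\beta-y)$. Every maximizer has $x>0$, $0<y<1$ and an active constraint. So all maximizers lie on one curve $xy=\text{constant}$, and maximize $\log u+\log(\beta-y)$ on it.

Let $\lambda$ be the normal hazard function. For $a>0$, the slope of $\log\bar\Phi(t-a)$ against $\log\bar\Phi(t)$ is $\lambda(t-a)/\lambda(t)<1$. Since $\lambda'/\lambda=\lambda-t$ has a negative derivative, this function of $\log\bar\Phi(t)$ has a negative second derivative.

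It follows that $\log x$ is convex and increasing in $\log u$, so $\log u$ is concave in $\log x$. It also follows that
$$\log(\beta-y)=\log\beta+\log(1-e^{\log y-\log\beta})$$
has a negative second derivative in $\log y$. This gives uniqueness and the second-order condition.

A maximizer with $x=1$ would be the one-dimensional solution. There $du/dx=0$, while $d(\beta-y)/dy>0$ because $t_2>\gamma/2$. Moving inward along the curve would increase $K$, so the maximizer is finite, and $\nabla A=\theta\nabla K$ there. Finally, $K/A$ has a negative derivative in $y$, which gives $\theta>q$.
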